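# GENERALIZED LEVITIN–POLYAK WELL-POSEDNESS IN CONVEX INTEGER OPTIMIZATION: CRITERIA AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Yang proved that a finite dimensional convex program is Levitin–Polyak (LP) well-posed in the strongly generalized sense exactly when its optimal set is nonempty and compact. We study how far such criteria extend when integer variables are admitted. For convex mixed-integer programs with semialgebraic data and algebraic coefficients, both LP well-posedness and strongly generalized LP well-posedness are decidable. Generalized LP well-posedness, which lies between them for pure integer programs, is $\Sigma^0_2$-complete. This holds in a fixed dimension, for the objective $t^2-y$ and convex quadratic constraints with algebraic coefficients, even when the origin is the only feasible point. For convex quadratic data, we give explicit criteria if the objective is affine or bounded below, if the constraints are affine, or if all coefficients are rational. We also show that generalized LP well-posedness does not yield a computable termination tolerance.

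**Key words.** convex integer optimization, generalized Levitin–Polyak well-posedness, recession cone, Diophantine approximation, undecidability

## 1. Introduction.

Well-posedness, in the sense of Tykhonov [19] and of Levitin and Polyak [13], asks that almost optimal points be close to optimal ones. For problems with explicit constraints, Konsulova and Revalski [12] measured infeasibility by the constraint residual. Huang and Yang [8] carried this approach to nonconvex problems, allowed an additional abstract constraint set, and distinguished three types of well-posedness. See [6] for a recent application of such notions to exact penalization.

We work with the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t. } x\in X_1,\quad g(x)\in K.$$

Its feasible set, optimal set, and optimal value are written $X_0$, $\bar X$, and $\bar v$. The residual is $\rho(x)=d_K(g(x))$, where $d_A$ is the Euclidean distance to $A$. The following assumption is in force throughout.

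**Assumption 1.1.** $X_1=\mathbb Z^p\times\mathbb R^{n-p}$, the function $f:\mathbb R^n\to\mathbb R$ is convex, and $K\subset\mathbb R^m$ is a closed convex cone. The map $g:\mathbb R^n\to\mathbb R^m$ is continuous and $K$-concave, that is, $g(\theta x+(1-\theta)x')-\theta g(x)-(1-\theta)g(x')\in K$ for all $x,x'$ and $\theta\in[0,1]$. Moreover, $X_0\ne\emptyset$ and $\bar v>-\infty$.

We call (P) *quadratic* if $K=\mathbb R^m_-$ and $f,g_1,\dots,g_m$ are convex polynomials of degree at most two. Linear equations count as pairs of inequalities. We call (P) *semialgebraic* if $f$, $g$, and $K$ are given by semialgebraic descriptions with real algebraic coefficients. Algorithms take such descriptions as input, with Assumption 1.1 as a promise.

**Definition 1.1** (see [8]). A sequence $\{x_k\}\subset X_1$ is

(i) an *LP minimizing sequence* if $d_{X_0}(x_k)\to0$ and $f(x_k)\to\bar v$;

(ii) a *generalized LP minimizing sequence* if $\rho(x_k)\to0$ and $f(x_k)\to\bar v$;

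(iii) a *weakly generalized LP minimizing sequence* if $\rho(x_k)\to0$ and $\limsup f(x_k)\le\bar v$.

(P) is *LP well-posed*, *LP well-posed in the generalized sense*, or *LP well-posed in the strongly generalized sense* if every sequence of type (i), (ii), or (iii), respectively, has a cluster point in $\bar X$. We abbreviate the last two properties to *GLP well-posed* and *SGLP well-posed*.

Each property forces $\bar X$ to be nonempty and compact. If $X_1=\mathbb Z^n$, an LP minimizing sequence is eventually feasible, and hence

$$\text{SGLP well-posed}\ \Longrightarrow\ \text{GLP well-posed}\ \Longrightarrow\ \text{LP well-posed}.\tag{1}$$

When $X_1$ is convex and $\operatorname{int}K\neq\emptyset$, Theorem 2.4 of [8] shows that a nonempty compact optimal set already gives SGLP well-posedness. Integer variables destroy this criterion.

*Example* 1.1. Let $X_1=\mathbb Z^2$ and impose $x_1=\sqrt2\,x_2$. Then $X_0=\{0\}$, so (P) is LP well-posed for every $f$. The residual tends to zero along an integer sequence with $x_1\to+\infty$. For $f=0$, the problem is therefore not GLP well-posed. For $f=-x_1$, it is GLP well-posed but not SGLP well-posed.

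One may ask for corrected criteria. We show that the two outer properties in (1) can be decided by algorithms, whereas the middle one cannot. Our main result, Theorem 3.1, makes GLP well-posedness of quadratic integer programs as hard as deciding whether a Turing machine halts on only finitely many inputs. Thus even an oracle for the halting problem would not suffice. Neither the well-posed nor the ill-posed instances admit a complete system of finite, mechanically checkable certificates.

*Remark* 1.1. (i) Ahmadi and Zhang [2] proved NP-hardness of attainment and coercivity in continuous polynomial optimization. For integer variables, Jeroslow [9] proved undecidability with nonconvex quadratic constraints, while Khachiyan and Porkolab [10] gave an algorithm for convex semialgebraic constraints. Our instances lie in the convex class, and their solution is known in advance. We know of no earlier result that separates the three types of well-posedness by decidability.

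(ii) The difficulty comes from the two-sided condition $f(x_k)\to\bar v$, which acts as a reverse convex constraint. Absorbing all nonconvexity into one such constraint is a standard device; see [7] for this device and for complexity results on bounded reverse convex integer programs. Here the constraint contains a single square, and the construction must withstand small constraint violations.

(iii) Storing several integers in the fractional parts of algebraic multiples of one integer is an idea from the theory of generalized polynomials; see Adamczewski and Konieczny [1, section 9]. In that theory, products are available as a basic operation. Most of our work goes into producing them.

(iv) The use of Dirichlet's theorem along a recession ray follows [4, 11], and Lemma 2.1 uses the familiar flatness recursion of integer programming, as in [10]. The use of unipotent flows to study values of quadratic forms goes back to the work on the Oppenheim conjecture [14].

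Section 2 contains the criteria and the decision procedures. Section 3 proves the undecidability theorem and classifies the rational convex quadratic objectives for which it holds. Section 4 treats termination tolerances.

## 2. Necessary and sufficient conditions for the three types of well-posedness.

The function $\rho$ is convex, because $d_K$ is convex and $d_K(y+y')\le d_K(y)$ for $y'\in K$. Put $C=\{x\in\mathbb R^n:\rho(x)=0\}$ and

$$D=\{u: f(x+\lambda u)\le f(x),\ \rho(x+\lambda u)\le\rho(x)\quad\forall x\in\mathbb R^n,\ \lambda\ge0\},$$

$$D_0=\{u\in D: f(x+\lambda u)=f(x)\quad\forall x\in\mathbb R^n,\ \lambda\ge0\}.$$

By [17, section 8], every nonempty set of the form $\{f\le s,\ \rho\le\delta\}$ or $\{f\le s,\ d_C\le\delta\}$ has recession cone $D$. It is bounded if and only if $D=\{0\}$.

By continuity, every cluster point of a sequence in Definition 1.1 is optimal. Hence *each type of well-posedness is equivalent to boundedness of all sequences of the corresponding type.* We use this fact without further mention.

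**Theorem 2.1.** (i) *(P) is SGLP well-posed if and only if $D=\{0\}$.*

(ii) *If (P) is GLP well-posed, then $D_0=\{0\}$. The converse holds if $f$ is affine, or if $f$ is a polynomial bounded below on $\mathbb R^n$.*

(iii) *A quadratic problem (P) with rational coefficients is GLP well-posed if and only if $D=\{0\}$.*

*Proof.* Let $\bar x\in\bar X$ and $0\ne u\in D$. Dirichlet's theorem gives $\lambda_k\to+\infty$ and $z_k\in\mathbb Z^n$ with $e_k=z_k-\lambda_ku\to0$. The points $x_k=\bar x+z_k\in X_1$ tend to infinity and satisfy

$$f(x_k)\le f(\bar x+e_k)\to\bar v,\qquad \rho(x_k)\le\rho(\bar x+e_k)\to0.$$

The first inequality is an equality if $u\in D_0$. This proves necessity in (i) and (ii).

If $D=\{0\}$, then $\{f\le\bar v+1,\ \rho\le1\}$ is bounded, which completes (i). If $f$ is affine, then $\{|f-\bar v|\le1,\ \rho\le1\}$ is closed and convex with recession cone $D_0$. If $f$ is a polynomial bounded below and $u\in D$, then $\lambda\mapsto f(x+\lambda u)$ is bounded on $[0,\infty)$ and so is constant. In that case $D=D_0$. These two observations complete (ii).

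For (iii), let $Q_i$ and $c_i$, $0\le i\le m$, be the quadratic and linear parts of $f,g_1,\dots,g_m$. Then

$$D=\{u:Q_iu=0,\ c_i^Tu\le0,\ 0\le i\le m\}.\tag{2}$$

If this rational polyhedral cone is nonzero, it contains an integer vector $u\ne0$. Since $\bar X+u\subset\bar X$, the optimal set is empty or unbounded. The converse follows from (i). ∎

Next we treat affine constraints with arbitrary real coefficients. We need a consequence of Ratner's equidistribution theorem [16]. The forward orbit of a lattice in $SL_d(\mathbb R)/SL_d(\mathbb Z)$ under a unipotent one-parameter group $\{V_s\}$ equidistributes for a probability measure whose support contains that lattice. In particular, there exist $s_k\to+\infty$ and matrices $G_k$ tending to the identity such that

$$V_{s_k}\mathbb Z^d=G_k\mathbb Z^d.\tag{3}$$

**Theorem 2.2.** *Let $f(x)=x^TQx+c^Tx+c_0$ with $Q$ symmetric and positive semidefinite, $g(x)=Ax-b$, and $K=\mathbb R^m_-$. Suppose that $D\ne\{0\}$, and let $I$ index the rows $A_i$ that vanish on $D$. Then (P) is GLP well-posed if and only if $D_0=\{0\}$ and*

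$$A_Iv\le0\ \Longrightarrow\ Qv=0.\tag{4}$$

*Proof.* Assume both conditions, and let $\{x_k\}$ be a generalized LP minimizing sequence. It eventually lies in $\{x:A_ix\le b_i+1,\ i\in I\}$, which is the sum of a polytope and the cone $\{v:A_Iv\le0\}$. By (4), $Qx_k$ is bounded. Hence so are $x_k^TQx_k$ and $c^Tx_k$. If a subsequence tended to infinity, any cluster point $u$ of $x_k/\|x_k\|$ along it would satisfy $Qu=0$, $c^Tu=0$, and $Au\le0$. This contradicts $D_0=\{0\}$.

Conversely, let (P) be GLP well-posed. Then $D_0=\{0\}$, so $c^Tu<0$ on $D\setminus\{0\}$. Adding finitely many elements of $D$ and rescaling, we obtain $u$ with

$$Qu=0,\qquad c^Tu=-1,\qquad A_Iu=0,\qquad A_iu<0\quad(i\notin I).$$

Thus $f(x+\lambda u)=f(x)-\lambda$ for all $x$ and $\lambda$. After a translation by an element of $X_1$, we may assume that $0\in\bar X$, so that $b\ge0$.

Suppose that $A_Iv\le0$ and $Qv\ne0$. Define the affine maps

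$$U_s(x)=x+sv+\bigl(f(x+sv)-f(x)\bigr)u .$$

They satisfy $f\circ U_s=f$ and $U_s\circ U_{s'}=U_{s+s'}$. Regard them as matrices acting on $(x,1)\in\mathbb R^{n+1}$. Their entries are polynomials in $s$, so they form a unipotent one-parameter group.

Apply (3) with $V_s=U_{-s}$. Then $G_k(0,1)=U_{-s_k}(z_k,j_k)$ for some $(z_k,j_k)\in\mathbb Z^{n+1}$. The maps $U_s$ preserve the last coordinate, so $j_k=1$ for large $k$. Consequently $z_k=U_{s_k}(e_k)$ with $e_k\to0$, that is,

$$z_k=e_k+s_kv+\lambda_ku,\qquad \lambda_k/s_k^2\to v^TQv>0 .$$

It follows that $\|z_k\|\to\infty$ and $f(z_k)=f(e_k)\to\bar v$. For large $k$ we have $A(s_kv+\lambda_ku)\le0$, and hence $Az_k-b\le Ae_k\to0$. So $\{z_k\}$ is an unbounded generalized LP minimizing sequence, a contradiction. ∎

For semialgebraic problems, all conditions in Theorems 2.1 and 2.2 can be tested by quantifier elimination over the reals [5]. To decide LP well-posedness we also use the flatness theorem [3, Chapter VII]. It provides a constant $\omega_p$ such that, on every convex body in $\mathbb R^p$ without integer points, some nonzero integer linear form varies by at most $\omega_p$.

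**Lemma 2.1.** *Let $S\subset\mathbb R^p$ be convex, and let $\varphi:S\to\mathbb R$ be convex and bounded above. Suppose that both are semialgebraic with algebraic coefficients. Then*

$$\mu=\inf_{z\in S\cap\mathbb Z^p}\varphi(z),\qquad \mu_\infty=\lim_{R\to\infty}\ \inf_{z\in S\cap\mathbb Z^p,\ \|z\|\ge R}\varphi(z)$$

*are algebraic or infinite, and they can be computed. Here $\inf\emptyset=+\infty$.*

*Proof.* We use induction on $p$. The cases $p=0$ and $S=\emptyset$ are trivial. If we can list finitely many rational hyperplanes covering $S\cap\mathbb Z^p$, we parametrize their integer points affinely by $\mathbb Z^{p-1}$ and apply the induction hypothesis. There are two cases in which this is possible.

First, if $S$ has empty interior, compute a hyperplane with algebraic coefficients that contains it. Expanding its equation in a $\mathbb Q$-basis of the coefficient field gives a rational hyperplane containing $S\cap\mathbb Z^p$.

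Second, compute the subspace $L$ of linear forms bounded on $S$. The same expansion decides whether $L$ contains a nonzero integer form $h$. If it does, finitely many hyperplanes $h^Tz=j$ cover $S\cap\mathbb Z^p$.

In the remaining case, we claim that $\mu=\mu_\infty=\inf_S\varphi$, a quantity computable by quantifier elimination. Let $z_0\in S$ and $\tau>\varphi(z_0)$. Since $\varphi$ is convex and bounded above, $\varphi<\tau$ on $S'=z_0+\theta(S-z_0)$ for small $\theta>0$. It suffices to show that $S'\cap\mathbb Z^p$ is infinite.

Otherwise $S'$ misses some coset $a+M\mathbb Z^p$, with $a\in\mathbb Z^p$ and $M$ a positive integer. Exhaust $\operatorname{int}S'$ by increasing convex bodies $B_j$. By flatness, some nonzero integer form $h_j$ varies by at most $M\omega_p$ on $B_j$. As $B_1$ contains a ball, the $h_j$ are bounded, so one form occurs infinitely often. That form is bounded on $S'$, and hence on $S$, a contradiction. ∎

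**Theorem 2.3.** *For semialgebraic problems, LP well-posedness and SGLP well-posedness are decidable. GLP well-posedness is a $\Sigma^0_2$ property: it can be written as an $\exists\forall$ statement over the integers with a decidable predicate.*

*Proof.* The SGLP case follows from Theorem 2.1. Write $x=(z,w)\in\mathbb R^p\times\mathbb R^{n-p}$. If $D$ contains a nonzero vector $(0,w)$, then $\bar X$ is empty or unbounded, and all three properties fail. Assume that it does not. Then, for fixed $z$ and $s$, the set

$$\{w:f(z,w)\le s,\ d_C(z,w)\le1\}\tag{5}$$

is compact. Hence the convex function $\psi(z)=\inf\{f(z,w):(z,w)\in C\}$ never equals $-\infty$. By enumeration, find $z\in\mathbb Z^p$ and an integer $T$ with $\psi(z)<T$. Lemma 2.1, applied to $\psi$ on $\{\psi\le T\}$, computes $\bar v$.

Now apply the lemma to the nonnegative convex function

$$\varphi(z)=\inf\bigl\{\max\{f(z,w)-\bar v,\ \|w-w'\|\}:\ w\in\mathbb R^{n-p},\ (z,w')\in C\bigr\}$$

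on $S=\{\varphi\le1\}$. We claim that (P) is LP well-posed if and only if $\mu_\infty>0$.

Every LP minimizing sequence $(z_k,w_k)$ has $\varphi(z_k)\to0$. If $\mu_\infty>0$, then $z_k$ takes finitely many values, and $w_k$ is bounded by (5).

If $\mu_\infty=0$, there are $(z_k,w_k')\in X_0$, points $w_k$, and $\epsilon_k\downarrow0$ such that

$$\|z_k\|\to\infty,\qquad f(z_k,w_k)\le\bar v+\epsilon_k,\qquad \|w_k-w_k'\|\le\epsilon_k.$$

Since $f(z_k,w_k')\ge\bar v$, the segment from $(z_k,w_k)$ to $(z_k,w_k')$ contains a point where $\bar v\le f\le\bar v+\epsilon_k$. These points form an unbounded LP minimizing sequence.

Finally, (P) is GLP well-posed if and only if there exists an integer $R\geq1$ such that, for every $z\in\mathbb Z^p$, no $x=(z,w)$ satisfies $\|x\|\ge R$, $|f(x)-\bar v|\le1/R$, and $\rho(x)\le1/R$. For given $R$ and $z$, this is decidable. ∎

## 3. Undecidability of generalized LP well-posedness.

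Let $W_0,W_1,\dots$ be the standard enumeration of the recursively enumerable subsets of $\mathbb N$. The set $\{\nu:W_\nu\text{ is finite}\}$ is $\Sigma^0_2$-complete [18, Chapter IV].

**Theorem 3.1.** *There exist integers $n,m$, a real number field $F$, and a computable sequence of quadratic problems $(P_\nu)$ with $X_1=\mathbb Z^n$, $m$ constraints, and coefficients in $F$, with the following properties.*

(i) *The objective is $t^2-y$, where $t$ and $y$ are two of the variables.*

(ii) *$X_0=\{0\}$. In particular, $(P_\nu)$ is LP well-posed.*

(iii) *$(P_\nu)$ is not SGLP well-posed.*

(iv) *$(P_\nu)$ is GLP well-posed if and only if $W_\nu$ is finite.*

Along a generalized LP minimizing sequence we shall eventually have $y=t^2$. We must recover many squares $s_i=a_i^2$ from this one. The plan is to store each $a_i$ as an approximate ratio $\theta_i/\theta_0$, where $\theta_i$ is the signed distance from an irrational multiple of $t$ to an integer.

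### 3.1. Preliminary lemmas.

We use the Davis–Putnam–Robinson–Matiyasevich theorem [15] in the following form. There exist $N\ge2$ and a linear map $\Lambda$ with integer coefficients such that, for $j,\nu\in\mathbb N$,

$$j\in W_\nu\iff\exists\,a,s\in\mathbb Z^N:\quad a_1=j,\quad a_2=\nu,\quad \Lambda(a,s,1)=0,\quad s_i=a_i^2\ \ (1\le i\le N).\tag{6}$$

This follows from the usual form by writing nonnegative unknowns as sums of four squares, naming intermediate results, and using $2ab=(a+b)^2-a^2-b^2$.

Let $\alpha_0=\sqrt2,\alpha_1,\dots,\alpha_N$ be the square roots of the first $N+1$ primes, and let $F$ be the field they generate. Write $\langle\xi\rangle$ for the distance from $\xi$ to $\mathbb Z$. Since the $\alpha_i$ are quadratic irrationals, there exists $\gamma>0$ such that

$$\langle\alpha_i\sigma\rangle\ge\gamma/|\sigma|\qquad\forall\sigma\in\mathbb Z\setminus\{0\},\quad 0\le i\le N.\tag{7}$$

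The next lemma is a standard quantitative form of Kronecker's theorem.

**Lemma 3.1.** *There exists $\kappa>0$ such that, for all sufficiently large integers $T$ and all $\beta\in\mathbb R^{N+1}$, some integer $t\in(T,2T]$ satisfies $\langle\alpha_it-\beta_i\rangle\le T^{-\kappa}$ for $0\le i\le N$.*

*Proof.* The numbers $1,\alpha_0,\dots,\alpha_N$ are algebraic integers, linearly independent over $\mathbb Q$. Let $\Delta=[F:\mathbb Q]$. Taking norms gives $\gamma_1>0$ with $\langle\xi^T\alpha\rangle\ge\gamma_1\|\xi\|^{-\Delta}$ for all nonzero $\xi\in\mathbb Z^{N+1}$.

Let $\chi\ge0$ be smooth, with integral one and support in the unit ball of $\mathbb R^{N+1}$. Let $\chi_\delta$ be the periodization of $\delta^{-N-1}\chi(\cdot/\delta)$, and put $L=\Delta+N+2$. The Fourier coefficient of $\chi_\delta$ is $1$ at $\xi=0$ and is $O((\delta\|\xi\|)^{-L})$ elsewhere. Summing the geometric series in $t$ gives, uniformly in $\beta$,

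$$\sum_{T<t\le2T}\chi_\delta(t\alpha-\beta)=T+O\Bigl(\delta^{-L}\sum_{\xi\ne0}\|\xi\|^{\Delta-L}\Bigr)=T+O(\delta^{-L}).$$

Take $\kappa=1/(2L)$ and $\delta=T^{-\kappa}$. The sum is then positive for large $T$. ∎

Consider constraints $q(t,w)\le0$ in an integer $t$ and an integer vector $w$. Call such a constraint *admissible* if $q$ is a polynomial over $F$ of degree at most two, $q(0)\le0$, and $q+t^2$ is convex. Call it *integral* if $q$ has integer coefficients. An integral constraint that is violated by less than $1$ at an integer point holds exactly.

An inequality containing an absolute value stands for the corresponding pair of inequalities. We repeatedly use the convexity of $t^2\pm t\ell+\ell^2$ for a linear form $\ell$.

We introduce two abbreviations for systems of admissible constraints. In both, $j\ge1$, and each occurrence uses its own new integer unknowns $u_i$.

For an integer unknown $d$, the symbol $d\preceq t^{1/2^j}$ stands for

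$$d^2\le u_1,\qquad u_i^2\le u_{i+1}\quad(1\le i<j),\qquad u_j\le t.$$

This system is integral. It is solvable exactly when $|d|^{2^j}\le t$, and then $0\le u_i\le t$.

For a linear form $\ell$ over $F$, the symbol $\ell\preceq t^{-1/2^j}$ stands for

$$u_0\le1,\qquad u_i^2+u_{i-1}^2\le t\,u_{i-1}\quad(1\le i\le j),\qquad |t\ell|+\ell^2\le u_j.\tag{8}$$

**Lemma 3.2.** (i) *If $t\ge1$ and an integer point violates each constraint in (8) by less than $1$, then $|\ell|\le2t^{-1/2^j}$.*

(ii) *If $t$ is sufficiently large in terms of $j$ and $|\ell|\le\frac14t^{-1/2^j}$, then (8) has an integer solution with $0\le u_i\le t$.*

*Proof.* (i) The integral constraints give $u_0/t\le1/t$ and $(u_i/t)^2\le u_{i-1}/t$. Hence $u_j/t\le t^{-1/2^j}$. The last constraint gives $|\ell|\le(u_j+1)/t\le2t^{-1/2^j}$.

(ii) Take $u_0=1$ and $u_i=\lfloor\frac12t^{1-1/2^i}\rfloor$ for $i\ge1$. As $t\to\infty$, we have $u_i^2\le(\frac12+o(1))\,t\,u_{i-1}$ and $u_{i-1}^2=o(t\,u_{i-1})$. Also $|t\ell|+\ell^2\le\frac14t^{1-1/2^j}+1\le u_j$ for large $t$. ∎

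### 3.2. Many squares from one.

Fix an integer $r\ge5$ with $16/2^r<\kappa$, and write $H=t^{1/2^r}$. Each of $H^2,H^4,H^8,H^{16}$ has the form $t^{1/2^j}$ with $j\ge1$.

Besides $t$, introduce the integer unknowns

$$z,\quad a_1,\dots,a_N,\quad s_1,\dots,s_N,\quad b_0,\dots,b_N,\quad e,\ e',\quad h,\ h',\quad E.$$

Let $\Pi$ consist of the $3N$ pairs $(a_i,0)$, $(a_i,i)$, $(s_i,0)$, $1\le i\le N$, each formed by an unknown and an index. For each $(d,i)\in\Pi$, introduce two further unknowns $M_{d,i}$ and $B_{d,i}$. Define the linear forms

$$\theta_i=\alpha_it-b_i,\qquad \eta=\sqrt2\,e-e',\qquad \phi_{d,i}=\alpha_iM_{d,i}-B_{d,i}.$$

Let $w$ collect all unknowns other than $t$, including those hidden in the symbols $\preceq$ below. The system $(S_\nu)$ is

$$t\ge0,\qquad z\le1,\qquad z^2+t\le2tz,\qquad |w_l|\le t^2\ \text{ for all }l,\tag{9}$$

$$\Lambda(a,s,z)=0,\qquad a_2=\nu z,\qquad z\le h\le a_1,\tag{10}$$

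$$\sqrt2\,h=h',\tag{11}$$

$$|td-M_{d,i}|+d^2\le E\quad((d,i)\in\Pi),\qquad E\preceq H^2,\qquad z\le e,\qquad e\preceq H^8,\tag{12}$$

$$\theta_i\preceq H^{-4}\quad(0\le i\le N),\qquad \phi_{d,i}\preceq H^{-4}\quad((d,i)\in\Pi),\tag{13}$$

$$\theta_0-\eta\preceq H^{-16},\qquad \theta_i-\phi_{a_i,0}\preceq H^{-16},\qquad \phi_{a_i,i}-\phi_{s_i,0}\preceq H^{-16}\quad(1\le i\le N).\tag{14}$$

Every constraint is admissible. The numbers of unknowns and constraints do not depend on $\nu$.

**Lemma 3.3.** (i) *There exists $t_0$ with the following property. If an integer point with $t\ge t_0$ violates each constraint of $(S_\nu)$ by less than $1$, then $1\le h\le a_1$ and $a_1\in W_\nu$.*

(ii) *Let $j\in W_\nu$ and $j\ge1$. There are integer points with arbitrarily large $t$ that satisfy $|\sqrt2\,h-h'|\le1/j$ and all constraints of $(S_\nu)$ other than (11).*

*Proof.* (i) All integral constraints hold exactly. Since $t\ge1$, (9) forces $z=1$. By (6) and (10), it remains to show that $s_i=a_i^2$.

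Fix $(d,i)\in\Pi$ and put $\sigma=M_{d,i}-td$. By (12), $|d|\le H$ and $|\sigma|\le H^2$. By (13) and Lemma 3.2,

$$\bigl|\alpha_i\sigma-(B_{d,i}-d\,b_i)\bigr|=|\phi_{d,i}-d\,\theta_i|\le4H^{-3}.$$

If $\sigma\ne0$, then (7) bounds the left side below by $\gamma H^{-2}$, which is impossible for large $t$. So $\sigma=0$. The left side is now an integer smaller than $1$, and therefore

$$\phi_{d,i}=d\,\theta_i\qquad\forall(d,i)\in\Pi.\tag{15}$$

From (14), (15), and Lemma 3.2, we obtain

$$|\theta_i-a_i\theta_0|\le2H^{-16},\qquad |a_i\theta_i-s_i\theta_0|\le2H^{-16}.$$

Since $|a_i|\le H$, these inequalities imply

$$|a_i^2-s_i|\,|\theta_0|\le4H^{-15}.$$

On the other hand, $1\le e\le H^8$ by (12). Thus (7) and (14) give

$$|\theta_0|\ge|\eta|-2H^{-16}\ge\gamma H^{-8}-2H^{-16}.$$

For large $t$, it follows that $|a_i^2-s_i|<1$, so $s_i=a_i^2$.

(ii) Fix $a,s$ as in (6) and set $z=1$. By Dirichlet's theorem, choose $h,h'$ with $1\le h\le j$ and $|\sqrt2\,h-h'|\le1/j$. These values stay fixed as the integer $T$ tends to infinity, and implied constants may depend on them.

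Put $H_T=T^{1/2^r}$. Dirichlet's theorem gives $e,e'$ with $1\le e\le H_T^8$ and $|\eta|\le H_T^{-8}$. Lemma 3.1 then gives $t\in(T,2T]$ and $b_0,\dots,b_N$ such that

$$\theta_0=\eta+O(T^{-\kappa}),\qquad\theta_i=a_i\eta+O(T^{-\kappa})\quad(1\le i\le N).$$

Here $H_T\le H\le2H_T$ and $T^{-\kappa}=o(H^{-16})$.

Set $M_{d,i}=td$, $B_{d,i}=d\,b_i$, and $E=\max_{(d,i)\in\Pi}d^2$. Then (15) holds, and (12) is solvable for large $T$. The forms in (13) are $O(H^{-8})$. Because $s_i=a_i^2$, the forms in (14) are $O(T^{-\kappa})=o(H^{-16})$. Lemma 3.2(ii) supplies the remaining unknowns. Every coordinate of $w$ is $O(t)$, so (9) also holds for large $T$. ∎

*Proof of Theorem* 3.1. In the integer variables $x=(t,w,y,y_1,y_2)$, define

$$
(P_\nu)\qquad
\begin{array}{ll}
\min & t^2-y\\[2pt]
\text{s.t.} & q(t,w)+t^2-y\le0\quad\text{for each constraint } q\le0 \text{ of }(S_\nu),\\[2pt]
& t^2-y\le0,\qquad y\le y_1\le2y,\qquad\sqrt2\,y_1=y_2 .
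\end{array}
$$

By admissibility, this is a convex quadratic problem and the origin is feasible.

At a feasible point, $\sqrt2\,y_1=y_2$ forces $y_1=y_2=0$. Hence $y=0$ and $t=0$. The constraints $|w_l|\le t^2$ of (9) have become $|w_l|\le y$, so $w=0$. This proves (ii) and shows that $\bar v=0$.

The vector $(t,w,y,y_1,y_2)=(0,0,1,1,\sqrt2)$ belongs to $D$ by (2). Thus (iii) follows from Theorem 2.1.

To prove (iv), let $j\in W_\nu$ with $j\ge1$. Take a point from Lemma 3.3(ii) with $t$ large, and set $y=t^2$. By Lemma 3.1, there are integers $y_1\in(y,2y]$ and $y_2$ with $|\sqrt2\,y_1-y_2|\le1/j$. At most two inequalities of $(P_\nu)$ are then violated, each by at most $1/j$. Hence

$$j\in W_\nu,\ j\ge1\quad\Longrightarrow\quad\{x\in\mathbb Z^n:f(x)=0,\ \rho(x)\le2/j\}\ \text{ is unbounded}.\tag{16}$$

If $W_\nu$ is infinite, (16) yields an unbounded generalized LP minimizing sequence.

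Conversely, suppose that a generalized LP minimizing sequence tends to infinity. Since $f$ is integer-valued, eventually $y=t^2$. The violations of $(S_\nu)$ therefore tend to zero. Eventually

$$t\ge0,\qquad |w_l|\le t^2,\qquad 0\le y_1\le2t^2,\qquad |y_2-\sqrt2\,y_1|\le1,$$

so $t\to+\infty$. By Lemma 3.3(i), eventually $a_1\in W_\nu$ and $1\le h\le a_1$. Since $\sqrt2\,h-h'\to0$, (7) gives $h\to\infty$. Hence $W_\nu$ is infinite. ∎

### 3.3. Other objectives and rational data.

The objective $t^2-y$ accounts for every hard rational convex quadratic objective.

**Theorem 3.2.** *Fix a convex polynomial $f_0$ on $\mathbb R^d$ of degree at most two with rational coefficients. Consider the quadratic problems with algebraic coefficients, $X_1=\mathbb Z^n$ for some $n\ge d$, and objective $f_0(x_1,\dots,x_d)$. On this class, GLP well-posedness is decidable if $f_0$ is affine or bounded below, and it is $\Sigma^0_2$-complete otherwise.*

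*Proof.* The upper bounds follow from Theorems 2.1(ii) and 2.3. Suppose that $f_0(\xi)=\xi^TQ\xi+c^T\xi+c_0$ is neither affine nor bounded below. Then there are rational vectors $u,v$ with $Qu=0$, $c^Tu<0$, and $Qv\ne0$. Adding a rational multiple of $u$ to $v$, we arrange that $c^Tv=0$. After positive rescaling, $u$ and $v$ are integer vectors with $v^TQv=-c^Tu=:\lambda>0$. Thus

$$f_0(tv+yu)=c_0+\lambda(t^2-y).$$

Add to $(P_\nu)$ the variables $\xi\in\mathbb Z^d$ and the equations $\xi=tv+yu$, and take $f_0(\xi)$ as the objective. The new equations are integral, so they eventually hold exactly along every generalized LP minimizing sequence. The new problem is therefore GLP well-posed if and only if $(P_\nu)$ is. ∎

By Theorem 2.1(iii), irrational coefficients cannot be removed from Theorem 3.1. They can be removed if second-order cone constraints and more squares in the objective are allowed.

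**Proposition 3.1.** *Properties (ii)–(iv) of Theorem 3.1 also hold for a computable sequence of pure integer problems in a fixed dimension, with integer coefficients and a convex quadratic objective. The constraints are convex quadratic inequalities and four three-dimensional second-order cone constraints.*

*Proof.* Let $w=(z,a,s,h,h')$ and $f=t^2+\|a\|^2-y$. For each constraint $q\le0$ among (9), (10), and $s_i=a_i^2$, impose the convex constraint $q+f\le0$. Also impose $f\le0$ and $y\le y_1\le2y$. For each of the pairs $(\xi,\xi')=(h,h')$ and $(\xi,\xi')=(y_1,y_2)$, impose

$$\|(\xi,\xi)\|\le\xi',\qquad\|(\xi',\xi')\|\le2\xi.$$

These two constraints say that $\xi\ge0$ and $\xi'=\sqrt2\,\xi$. For $\xi\ge0$, their residuals tend to zero if and only if $\sqrt2\,\xi-\xi'\to0$.

Since $s_i=a_i^2$ is now part of the system, both parts of Lemma 3.3 follow directly from (6) and Dirichlet's theorem. The proof of Theorem 3.1 then applies with $y=t^2+\|a\|^2$ in place of $y=t^2$. ∎

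## 4. Applications to the termination of penalty-type methods.

A penalty-type method generally stops at a point with a small positive residual, and one needs to know how small it must be. Given $\epsilon>0$, call $\delta>0$ a *safe tolerance* if

$$x\in X_1,\quad|f(x)-\bar v|\le\delta,\quad\rho(x)\le\delta\quad\Longrightarrow\quad d_{\bar X}(x)\le\epsilon.\tag{17}$$

Every GLP well-posed problem has a safe tolerance for each $\epsilon$. Theorem 2.2 of [8] expresses this fact through a forcing function. The next result shows that this existence statement cannot be made effective.

**Theorem 4.1.** (i) *There is an algorithm that computes a rational safe tolerance from a semialgebraic SGLP well-posed problem and a rational $\epsilon>0$.*

(ii) *Fix any $\epsilon>0$. No algorithm returns a rational safe tolerance for every GLP well-posed problem in the sequence $(P_\nu)$, even if it may behave arbitrarily on the others.*

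*Proof.* (i) By enumeration, find an integer $T$ exceeding the value of some feasible point. Since $D=\{0\}$, the set $\{f\le T+1,\ \rho\le1\}$ is bounded, and a bound can be computed. For $\delta\le1$, only finitely many known integer parts are therefore relevant to $\bar v$, $\bar X$, and (17). So (17) is decidable by quantifier elimination. Test $\delta=1,\frac12,\frac13,\dots$ in turn. The search stops because (P) is GLP well-posed.

(ii) Given a Turing machine, compute an index $\nu$ such that $W_\nu=\{j\}$ if the machine halts after exactly $j\ge1$ steps, and $W_\nu=\emptyset$ if it never halts. In either case $(P_\nu)$ is GLP well-posed. Since $\bar X=\{0\}$, (16) shows that every safe tolerance satisfies $\delta<2/j$ for $j\in W_\nu$. Running the machine for $\lceil2/\delta\rceil$ steps would then decide whether it halts. ∎
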